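# Batch routing to the shortest of $N^\beta$ sampled queues: many-server heavy-traffic limit laws for $0<\beta<3/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ queues in discrete time at load $1-N^{-\alpha}$. All the jobs of a time slot, about $N$ of them, go together to the shortest of $d$ sampled queues. How many jobs does such a batch find ahead of it? We answer this question for $d=N^{\beta+o(1)}$ with $0<\beta<3/4$ and every $\alpha>\beta$. We assume that the batch size is a sum of $N$ i.i.d. bounded variables, and that services are i.i.d., bounded and not deterministic. After centering at $(N/d)\log(N^\alpha/d)$, the steady-state backlog has a logistic, a squared-Airy or an exponential limit, according to whether $N/d$, $N^{\alpha/3}$ or $N^{\alpha-1}$ dominates. We also find the limits on all boundaries between these three phases, and prove convergence of the means. The proof compares the queues with a stochastic heat equation in an exponential potential.

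## 1. Introduction

In a load balancing system, a dispatcher assigns jobs to $N$ parallel servers with separate queues. Join the shortest queue (JSQ) inspects every queue. Power-of-$d$ choices inspects $d$ random queues and uses the shortest of them [16, 20]. In the many-server heavy-traffic regime the load is $1-N^{-\alpha}$, and one asks how the steady state depends on $\alpha$ and $d$.

Hurtado-Lange and Maguluri [9] study this regime in a slotted model. For JSQ and $\alpha>4$, they prove that $N^{-\alpha}$ times the total queue length has an exponential limit. Zhou and Shroff [21] extend this, again for $\alpha>4$, to a class of policies that contains power-of-$d$ choices.

More is known when jobs are routed one at a time. The exponential limit holds for $d$ of order $N^\beta$ if $\alpha+\beta>3$ [10], and for JSQ if $\alpha>1$ [12]. At $\alpha=1/2$, taking $d\gg\sqrt N\log N$ recovers the diffusion limit of JSQ [17]. At $\alpha=1$, Kalimulina [13] obtains a random mixture of mean-field profiles. Routing by workload is analyzed for fixed $d$ and fixed load in [8].

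The model of [9] differs from these in one respect: all the arrivals of a slot go to the same queue. For $\alpha>4$ this does not affect the limit. In lighter traffic it is decisive. A server receives about $N$ jobs once in about $N$ slots, so the queue lengths are spread over an interval of length $N$. Their average then says little about the delay of an arrival. We therefore ask for the length $m$ of the queue that a batch joins, and for its dependence on $d$.

Our main contribution is the limit law of $m$ for $0<\beta<3/4$ and all $\alpha>\beta$ (Theorem 1). We assume more than [9] about the inputs: batches are sums of $N$ i.i.d. bounded variables, and services are i.i.d. with positive variance. Table 1 summarizes the result. It also shows when further sampling stops reducing the mean of $m$ to first order, within this range of $d$. The threshold is $d\gg N^{1-\alpha/3}\log N$ for $\alpha\le3/2$, and $d\gg N^{2-\alpha}\log N$ for $\alpha\ge3/2$ (Corollary 1).

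**Table 1.** Fluctuations of $m$ for $d\sim cN^\beta$, $0<\beta<3/4$ and $\alpha>\beta$.

| Region | Scale | Limit |
|---|---|---|
| $\beta<\min\{1-\alpha/3,\,2-\alpha\}$ | $N/d$ | logistic |
| $\alpha<3/2$, $\beta=1-\alpha/3$ | $N^{\alpha/3}$ | squared ground state + logistic |
| $\alpha<3/2$, $\beta>1-\alpha/3$ | $N^{\alpha/3}$ | squared Airy function |
| $\alpha=3/2$, $\beta\ge1/2$ | $\sqrt N$ | tilted Brownian loop (+ logistic if $\beta=1/2$) |
| $\alpha>3/2$, $\beta=2-\alpha$ | $N^{\alpha-1}$ | log-gamma + logistic |
| $\alpha>3/2$, $\beta>2-\alpha$ | $N^{\alpha-1}$ | exponential |

The informal picture is as follows. Modulo the mean batch size, the times at which the queues are due to empty move like random walks on a circle, whichever queue is chosen. Their centered counting function $H$ therefore follows a stochastic heat equation. Routing matters only through unused service. A server runs dry if it escapes sampling for about $H$ slots, which has probability $e^{-Hd/N}$. So sampling creates an exponential potential for $H$.

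Several ingredients come from earlier work. We use the monotonicity of sorted workloads [14] and a comparison with independent renewal processes in the spirit of [6]. Our equation (12) resembles Reed's equation for the $G/GI/N$ queue [19]. Removing items of geometric rank from a list is the shuffle that generates Mallows permutations [7]. Stochastic heat equations above a wall appear in [5, 18], and the squared Airy law appears for constrained Brownian motion and area-tilted walks in [3, 11].

Section 2 gives the model and the main result, and Section 3 gives a state space collapse result. Section 4 derives the main result from a comparison with Brownian loops, which is proved in Section 5.

### 1.1. Notation

Constants $c,C>0$ do not depend on $N$ and may change from line to line. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. An event holds *w.h.p.* if its complement has negligible probability. We write $X\prec y$, or $X=\tilde O(y)$, if $|X|\le y(\log N)^C$ w.h.p. In a hypothesis, this exponent $C$ is arbitrary but fixed. Convergence in distribution is denoted by $\Rightarrow$.

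All estimates are uniform in their indices, so they hold simultaneously for polynomially many indices. They extend to continuous indices by a net argument, since all our functions have polynomial Hölder bounds w.h.p.

We use two routine facts without comment. A w.h.p. event has, w.h.p., conditional probability negligibly close to one. Also, by truncation, the Azuma and Bernstein inequalities can be applied with w.h.p. bounds on increments that are surely bounded by a power of $N$.

## 2. Model

Let $\epsilon=N^{-\alpha}$. The batch $a(t)$ of slot $t$ is a sum of $N$ i.i.d. integer variables in $[0,A_{\max}]$, each with mean $1-\epsilon$ and variance $\sigma_a^2$. Its mean is $\lambda=N(1-\epsilon)$. The potential services $s_i(t)$ are i.i.d. integer variables in $[0,S_{\max}]$ with mean $1$ and variance $\sigma_s^2>0$. Put $\sigma^2=\sigma_a^2+\sigma_s^2$ and $S_i(r,t)=\sum_{k=r}^{t-1}s_i(k)$.

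In each slot the dispatcher samples $d$ queues uniformly with replacement and picks a shortest one, $i^*(t)$. Batches, services and samples are mutually independent and i.i.d. over time. The queues evolve by
$$q_i(t+1)=q_i(t)+a(t)\mathbf 1_{\{i=i^*(t)\}}-s_i(t)+u_i(t),$$
where the unused service $u_i(t)\ge0$ is the least amount that keeps $q_i(t+1)$ nonnegative. Write $Q=\sum_iq_i$ and $U=\sum_iu_i$, and let $\mathcal F_t$ be the history before slot $t$.

Let $q_{(1)}\le\dots\le q_{(N)}$ be the sorted lengths. Their law does not depend on how ties are broken, so we break ties by index. The ranks $J(t)$ of the picked queues are then i.i.d., with $\mathbb P[J>j]=(1-j/N)^d$. The batch finds $m(t)=q_{(J(t))}(t)$ jobs ahead of it.

We work with any stationary version of the chain (one exists by the bound in Appendix A.2). Bars on $m$, $q$ and $Q$ denote steady-state variables. Throughout,
$$d=N^{\beta+o(1)},\qquad 0<\beta<\tfrac34,\qquad \alpha>\beta. \tag{1}$$
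Define three lengths and a centering:
$$\ell=\frac Nd,\qquad \ell_1=\Big(\frac{\sigma^2N^\alpha}4\Big)^{1/3},\qquad \ell_2=\frac{\sigma^2N^{\alpha-1}}2,\qquad h_*=\ell\log\frac{N^\alpha}d .$$
Also put $\bar\ell=\max\{\ell,\ell_1,\ell_2\}$ and $M=\lceil\ell\log^2N\rceil$. Then $J\le M$ w.h.p.

For $\mu>0$ let $V_\mu(r)=r+\mu e^{-r/\mu}$. Let $V_0(r)=r$ for $r\ge0$ and $V_0(r)=\infty$ for $r<0$. The limits involve the following objects.

- $\Lambda$ is logistic, with $\mathbb P[\Lambda\le x]=1/(1+e^{-x})$. It is independent of everything else.
- $\Psi_\mu$ has density $\varphi_\mu^2$, where $\varphi_\mu$ is the normalized ground state of $-\partial_r^2+V_\mu$. In particular $\varphi_0(r)\propto\mathrm{Ai}(r-\omega)$ for $r>0$, where $-\omega\approx-2.338$ is the first zero of $\mathrm{Ai}$, and $\mathbb E[\Psi_0]=2\omega/3$.
- $\Upsilon_\mu=-\mu\log(\Gamma_\mu/\mu)$, where $\Gamma_\mu$ is gamma with shape $\mu$ and rate $1$. Its limit in law as $\mu\downarrow0$ is $\Upsilon_0$, an exponential variable with mean $1$.
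- $\mathcal L_\lambda$ is the $\sigma$-finite law of $g=\bar g+g^\circ$ on the circle $\mathbb T=\mathbb R/\lambda\mathbb Z$. Here the constant $\bar g$ has Lebesgue measure, and $g^\circ$ is a Brownian bridge of duration $\lambda$ minus its average. We denote by $\Pi(\lambda,\theta,\mu)$ the rotation-invariant probability measure proportional to
$$\exp\Big(-\theta\int_{\mathbb T}V_\mu(g(x))\,dx\Big)\,\mathcal L_\lambda(dg).$$

**Theorem 1.** *Consider the system above under (1), and let $N\to\infty$.*

*(i) If $\ell/\max\{\ell_1,\ell_2\}\to\infty$, then $(\bar m-h_*)/\ell\Rightarrow\Lambda$.*

*(ii) If $\alpha<3/2$ and $\ell/\ell_1\to\mu\in[0,\infty)$, then $(\bar m-h_*)/\ell_1\Rightarrow\Psi_\mu+\mu\Lambda$.*

*(iii) If $\alpha>3/2$ and $\ell/\ell_2\to\mu\in[0,\infty)$, then*
$$\frac{\bar m-h_*}{\ell_2}\Rightarrow\Upsilon_\mu+\mu\Lambda,\qquad \frac{\bar Q-N^2/2-Nh_*}{N\ell_2}\Rightarrow\Upsilon_\mu .$$

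*(iv) If $\alpha=3/2$ and $\ell/\sqrt N\to\mu\in[0,\infty)$, then, with $g_\mu\sim\Pi(1,2/\sigma^2,\mu)$,*
$$\frac{\bar m-h_*}{\sqrt N}\Rightarrow g_\mu(0)+\mu\Lambda,\qquad \frac{\bar Q-N^2/2-Nh_*}{N^{3/2}}\Rightarrow\int_0^1g_\mu .$$

*In each case the means converge too, and $\mathbb E[\bar Q]=N^2/2+N\,\mathbb E[\bar m]+o(N\bar\ell)$.*

The theorem also holds along subsequences. Every sequence satisfying (1) has a subsequence in one of the four cases.

**Corollary 1.** *Under (1),*
$$\mathbb E[\bar m]\sim(\alpha-\beta)\frac Nd\log N+\begin{cases}\frac{2\omega}3\left(\sigma^2N^\alpha/4\right)^{1/3},&\alpha<3/2,\\ \sqrt N\,\mathbb E[g_0(0)],&\alpha=3/2,\\ \sigma^2N^{\alpha-1}/2,&\alpha>3/2.\end{cases}$$

*Proof.* Pass to a subsequence in one of the four cases, and note that $h_*\sim(\alpha-\beta)\ell\log N$. If $\mu=0$, the claim is the convergence of means. Otherwise $\bar\ell=O(\ell)=o(h_*)$, and both sides are asymptotic to $h_*$. ∎

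We will repeatedly use the following coupling. Let $s_{(j)}(t)$ be the potential service of the queue of rank $j$. These variables are again i.i.d. The *free system* has the same dynamics with $u_i=0$, so its queue lengths may be negative.

**Lemma 1.** *Drive several systems by the same $a(t)$, $J(t)$ and $s_{(j)}(t)$. The original and the free dynamics both preserve the coordinatewise order of sorted vectors. From a common state, the original system dominates the free one. The free dynamics commutes with adding a constant to all queues.*

*Proof.* A step adds the same vector to each sorted state, takes positive parts in the original system, and sorts. Each operation is monotone. Positive parts only increase the state, and sorting commutes with adding a constant. ∎

## 3. State Space Collapse

In [9] the queue lengths collapse to the line spanned by $(1,\dots,1)$. At the precision needed here, that line must be translated by the staircase $(1,2,\dots,N)$.

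**Proposition 1.** *Under (1) there is a random variable $R\ge0$, with $R\prec N^{\alpha-1}$, such that*
$$\max_j|\bar q_{(j)}-j-R|\prec\max\{\sqrt N,\ell\}.$$
*If $\alpha>3/2$, then $R/\ell_2\Rightarrow\Upsilon_0$ with convergence of means. Moreover, $\mathbb E[\bar Q\mathbf 1_E]$ is negligible whenever $\mathbb P[E]$ is.*

The proof is in Appendix A. One consequence is that, for these policies, the uncentered exponential limit of [9] holds exactly when $\alpha>2$.

## 4. Proof of Theorem 1 using Brownian loops

Proposition 1 will settle the range $\alpha>\max\{3/2,2-\beta\}$. For the remaining range, put
$$\kappa=\frac{\sigma_a^2}{1-\epsilon},\qquad \nu=\sigma_s^2+\kappa,\qquad b=\frac\epsilon{1-\epsilon},\qquad \gamma=\frac1{\log N},\qquad b_\pm=(1\mp\gamma)b,$$
and
$$h^\pm=h_*-\ell\log(1\mp\gamma)+g^\pm,\qquad g^\pm\sim\Pi(\lambda,2b_\pm/\nu,\ell).$$

**Theorem 2.** *Assume (1) and $\alpha\le\max\{3/2,2-\beta\}$. There is $c>0$ such that, for large $N$ and all real $z$,*
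$$\mathbb P[h^+(0)+\ell\Lambda\le z]-N^{-c}\le\mathbb P[\bar m\le z]\le\mathbb P[h^-(0)+\ell\Lambda\le z]+N^{-c}. \tag{2}$$
*Each of the following also holds w.h.p. under a suitable coupling:*
$$\bar m\le h^+(0)+3M,\qquad \int_{\mathbb T}h^--N^{1-c}\ell\le\bar Q-\frac{N\lambda}2\le\int_{\mathbb T}h^++N^{1-c}\ell. \tag{3}$$

The next lemma, proved in Appendix B, describes the loops.

**Lemma 2.** *Let $g\sim\Pi(\lambda,\theta,\ell)$ with $\theta=(1+o(1))2\epsilon/\sigma^2$.*

*(a) We have $\sup|g|\prec\max\{\sqrt N,\ell,N^{\alpha-1}\}$, and $\sup_{|x-y|\le r}|g(x)-g(y)|\prec\sqrt r$ for $r\ge1$.*

*(b) In cases (i)–(iv) of Theorem 1, respectively,*
$$g(0)/\ell\Rightarrow0,\qquad g(0)/\ell_1\Rightarrow\Psi_\mu,\qquad g(0)/\ell_2\Rightarrow\Upsilon_\mu,\qquad g(0)/\sqrt N\Rightarrow g_\mu(0).$$
*Also $\bar g/\ell_2\Rightarrow\Upsilon_\mu$ in (iii), and $\bar g/\sqrt N\Rightarrow\int_0^1g_\mu$ in (iv). All these normalized variables have exponential tails, uniformly in $N$.*

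*Proof of Theorem 1.* Suppose first that $\alpha>\max\{3/2,2-\beta\}$. We are then in case (iii) with $\mu=0$. Proposition 1 and $J\le M$ show that $\bar m$ and $\bar Q/N-N/2$ both equal $R+\tilde O(\max\{\sqrt N,\ell\})$. This error and $h_*$ are $o(\ell_2)$, so all the claims follow.

Otherwise Theorem 2 applies. Lemma 2 gives the same limits for $g^+$ and $g^-$, and $\ell\log(1\mp\gamma)=o(\ell)$. Hence (2) gives the limits of $\bar m$. The limits of $\bar Q$ follow from (3), because $N\epsilon$ and $\epsilon h_*$ are $o(\ell)$.

For the means, (3) and Lemma 2(b) give $\bar m\prec\bar\ell$. Events of negligible probability can be ignored by Proposition 1. Integrating (2) over $|z|\prec\bar\ell$ gives
$$\mathbb E[h^-(0)]-o(\bar\ell)\le\mathbb E[\bar m]\le\mathbb E[h^+(0)]+o(\bar\ell).$$
By (3) and rotation invariance, $\mathbb E[\bar Q]/N-N/2$ obeys the same bounds. The uniform tails in Lemma 2(b) complete the proof. ∎

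## 5. Proof of Theorem 2 using the stochastic heat equation

In this section and in Appendix C, the hypotheses of Theorem 2 hold. Put
$$K=\max\{\sqrt N,\ell,N^{\alpha-1}\},\qquad D=\frac{K^{3/2}}{\sqrt N}+N\epsilon,\qquad \eta=\frac D\ell .$$
Then $K\le N^{o(1)}\max\{\sqrt N,\ell\}\le N^{1-c}$ and $D\ge\sqrt K\ge N^{1/4}$. The restrictions in (1) give $\eta\le N^{-c}$. By Proposition 1,
$$\max_j|q_{(j)}(t)-j|\prec K,\qquad m(t)\prec K. \tag{4}$$

Let $p(v,x)$ be the heat kernel on $\mathbb T$ with variance $v$, and let $P_v$ be convolution with it. Let $B(v,\cdot)$ be the mean-zero periodic antiderivative of $p(v,\cdot)-1/\lambda$. It is the sawtooth $\frac12-\{x/\lambda\}$ smoothed by $P_v$, and $\partial_vB=\frac12\partial_x^2B$.

Since $\nu-\kappa=\sigma_s^2>0$, we can fix $\rho<1$ such that $\tau=\lfloor\rho N\rfloor$ satisfies $\nu\tau-\kappa q\ge cN$ for all $q\le(1+c)N$. Define the *height function*
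$$H(t,x)=\frac{Q(t)}\lambda-\frac N2-\sum_{i=1}^NB\big(\nu\tau-\kappa q_i(t),\,x-t-q_i(t)\big).$$
In the first argument of $B$, lengths above $(1+c)N$ are truncated to that value. This happens with negligible probability. Observe that $\int_{\mathbb T}H(t,\cdot)=Q(t)-N\lambda/2$.

We need four lemmas, all proved in Appendix C. The first shows that $H$ obeys a linear equation.

**Lemma 3.** *(a) $H\prec K$, $\partial_xH\prec K/\sqrt N$ and $\partial_x^2H\prec K/N$.*

*(b) Let $0\le n=T-t_0\prec K/\epsilon$ and $v_t=\nu(\tau+T-t)$. Then*
$$H(T,x)=P_{\nu n}H(t_0,\cdot)(x)-bn+w(T,x)+Z(T,x)+\tilde O(D), \tag{5}$$
*where*
$$w(T,x)=\sum_{t=t_0}^{T-1}\Big[(a(t)-\lambda)\,p(v_t,x-t)+\sum_{j=1}^N(1-s_{(j)}(t))\,p(v_t,x-t-j)\Big],$$
$$Z(T,x)=\sum_{t=t_0}^{T-1}U(t)\,p(v_t,x-t).$$
*Moreover, $w\prec(N+n)^{1/4}+(n/N)^{1/2}\prec K$ and $Z\prec K$.*

Each weight $p(v_t,x-t)$ is $O(N^{-1/2})$, and the sum of any $N$ consecutive weights is $O(1)$.

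The next two lemmas describe the short queues. Write
$$\Phi(y)=\ell\log(1+e^{y/\ell}),\qquad X(T)=H(T-\tau,T),\qquad n_z(T)=\#\{i:q_i(T)\le z\}.$$

**Lemma 4.** *For integers $0\le z\prec K$,*
$$n_z(T)=\Phi\big(z-H(T-\tau,T+z)\big)+\tilde O(D).$$
*Also $U(T)=\Phi(-X(T))+\tilde O(D)$.*

The mean of $U$ is $N\epsilon$, which never exceeds this error. So we also need an estimate with a small relative error. Let $\hat U(k)=\mathbb E[U(k)\mid\mathcal F_{k-8M}]$.

**Lemma 5.** *(a) $\ell e^{-X/\ell}\prec D$, $U\prec D$ and $H\ge-\tilde O(D)$.*

*(b) If $|t-k|\le N$ and $x$ is within $\tilde O(\sqrt N)$ of $k$ on $\mathbb T$, then, up to a negligible additive term,*
$$\hat U(k)=\ell e^{-H(t,x)/\ell}\big(1+\tilde O(\eta^{1/3})\big).$$

**Lemma 6.** *Take $t_0=0$. On an extended probability space there is a space-time white noise $\xi$ on $[0,\infty)\times\mathbb T$ such that*
$$W(t,x)=\sqrt\nu\int_0^t\!\!\int_{\mathbb T}p(\nu(t-r),x-y)\,\xi(dr,dy)$$
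*satisfies $W(T,x)-w(T,x)\prec D$ for integers $0\le T\prec K/\epsilon$.*

We also use a classical fact about gradient equations (see [4]). Let $V$ be convex, with Lipschitz derivative, and let $V(r)\to\infty$ as $|r|\to\infty$. Then
$$\partial_ty=\tfrac\nu2\partial_x^2y-V'(y)+\sqrt\nu\,\xi \tag{6}$$
has a unique continuous mild solution on $\mathbb T$, and the probability measure proportional to $\exp(-\frac2\nu\int V(y))\,\mathcal L_\lambda(dy)$ is invariant. On the circle this follows by projecting onto finitely many Fourier modes. The projected gradient diffusions converge because $V'$ is Lipschitz. Their Gibbs weights converge by domination, since $\int V(y)\ge\lambda V(\bar y)$.

*Proof of Theorem 2.* Take $t_0=0$ and $T_*=\lceil K(\log N)^{C_*}/\epsilon\rceil$, with $C_*$ chosen in Step 3.

**Step 1: averaging the unused service.** Let $\hat Z$ be $Z$ with $U$ replaced by $\hat U$. Split time into blocks of $8M$ slots. The contributions of the even blocks to $Z-\hat Z$ are martingale differences, and so are those of the odd blocks.

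By Lemma 5(a), each contribution is $\tilde O(D\min\{1,\ell/\sqrt N\})$. Their absolute values sum to at most $Z+\hat Z\le2Z+|Z-\hat Z|$. Burkholder's inequality gives, for each fixed $r\ge2$,
$$\|Z-\hat Z\|_{L^r}^2\prec D\min\{1,\ell/\sqrt N\}\big(K+\|Z-\hat Z\|_{L^r}\big).$$
Since $K\min\{1,\ell/\sqrt N\}\le N^{o(1)}\ell$, the norm is at most $N^{o(1)}\ell\sqrt\eta$. By Markov's inequality, $|Z-\hat Z|\le\ell\eta^{1/3}$ w.h.p.

**Step 2: a continuous equation.** For real $t$ define
$$\Sigma(t,x)=\frac1\lambda\sum_{t-\lambda<k\le t}\hat U(k)\,p(\nu\tau,x-k),$$
$$\tilde H(t,\cdot)=P_{\nu t}H(0,\cdot)-bt+W(t,\cdot)+\int_0^tP_{\nu(t-r)}\Sigma(r,\cdot)\,dr .$$
The integral is $\hat Z$ with each impulse spread over $\lambda$ units of time. In the $j$th most recent period of length $\lambda$, this changes the weights by $O(1/j)$ in total. Impulses with $k<0$ add a total weight $O(1)$. As $\hat U\prec D$, the integral equals $\hat Z+\tilde O(D)$ at integer times.

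Lemmas 3 and 6 and Step 1 now give
$$\tilde H(t,x)-H(\lfloor t\rfloor,x)\prec\ell\eta^{1/3},\qquad 0\le t\le T_*. \tag{7}$$
For noninteger $t$ we also used Lemma 3(a), and the fact that the noise and the source contribute $\tilde O(1)$ in one unit of time.

Put $f(y)=(\ell/\lambda)e^{-y/\ell}$ and $D_1=\ell\eta^{1/4}$. The weights $p(\nu\tau,x-k)$ in $\Sigma$ sum to $1+O(N^{-1/2})$. So Lemma 5(b) and (7) give, w.h.p. and up to negligible terms,
$$f(\tilde H+D_1)\le\Sigma\le f(\tilde H-D_1). \tag{8}$$

**Step 3: comparison.** Since $f(h_*)=b$, the Gibbs measure of (6) with $V'=b_\pm-f$ is the law of $h^\pm$. To make $f$ Lipschitz, replace it by its tangent line below a level $-A$. Choose $A\ge2\ell$ so large that both Gibbs measures change by at most $e^{-N}$ in total variation. By Lemma 5(a), (8) is unaffected.

Let $y^\pm$ be stationary solutions of these two equations, driven by $\xi$ and started independently of it. The noise cancels in the difference:
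$$\big(\partial_t-\tfrac\nu2\partial_x^2\big)(\tilde H-y^+)=-\gamma b+\Sigma-f(y^+).$$
Because $f$ is decreasing, (8) bounds the right side by $-\gamma b/2$ wherever $\tilde H-y^+>D_1$. The weak maximum principle gives
$$\sup_x(\tilde H-y^+)(t,x)\le\max\Big\{D_1,\ \sup_x(\tilde H-y^+)(0,x)-\frac{\gamma bt}2\Big\}.$$
The same argument applies to $y^--\tilde H$.

The initial differences are $\tilde O(K)$ by Lemmas 2(a) and 3(a), with an exponent that does not depend on $C_*$. For $C_*$ large we conclude that, w.h.p.,
$$y^-(T_*,\cdot)-2D_1\le H(T_*,\cdot)\le y^+(T_*,\cdot)+2D_1. \tag{9}$$

**Step 4: back to the queues.** Let $T=T_*+\tau$. By rotation invariance we may take $h^\pm(x)=y^\pm(T_*,T+x)$ w.h.p. Integrating (9) gives the bounds on $\bar Q$.

By Lemma 2(a), for $0\le z\prec K$ we have w.h.p.
$$h^-(0)-3D_1\le H(T_*,T+z)\le h^+(0)+3D_1.$$
For integers $z$ in this range,
$$\mathbb P[\bar m\le z]\overset{(a)}=\mathbb E\big[1-(1-n_z(T)/N)^d\big]\overset{(b)}=\mathbb E\Big[\frac1{1+e^{-(z-H(T_*,T+z))/\ell}}\Big]+\tilde O(\eta).$$
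Here (a) uses that $m(T)\le z$ exactly when $J(T)\le n_z(T)$. Step (b) uses Lemma 4 and $(1-n/N)^d=e^{-n/\ell}+O(1/d)$.

The logistic distribution function is Lipschitz, so (2) follows for these $z$. It extends to all real $z$ because $\mathbb P[\bar m=0]\prec\eta$ by Lemma 5(a), while $\bar m$ and $h^\pm(0)+\ell\Lambda$ are $\tilde O(K)$.

Finally, for $z=\lceil h^+(0)\rceil+2M$, Lemma 4 gives $n_z(T)\ge M\ge J(T)$ w.h.p. This proves the first bound in (3). ∎

## 6. Conclusion and future work

Under (1), the backlog met by a batch has three phases. They come from one Brownian loop in the potential $r+\ell e^{-r/\ell}$, together with a logistic term due to the last sample.

Each restriction in (1) is used. The condition $\beta>0$ makes $\ell$ much smaller than a batch. The condition $\beta<3/4$ makes $\ell$ larger than the noise $N^{1/4}$ accumulated in $N$ slots. The condition $\alpha>\beta$ makes it rare to sample an empty queue. Our theorems therefore do not cover fixed $d$, the line $\alpha=\beta$, or $d\ge N^{3/4}$ and JSQ itself. Nor do they cover batches specified only through two moments and an upper bound, as in [9]. Fixed $d$ at $\alpha=2$ is a natural next case.

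## Appendix A. Proof of Proposition 1

Put $L=\max\{\sqrt N,\ell\}\log^2N$ and
$$\Delta(t)=\frac1N\sum_{k=0}^{t-1}\Big(a(k)-\sum_is_i(k)\Big).$$
We have $N\epsilon\le L=o(N)$. Over any polynomial horizon, w.h.p. all batches are $N+O(L)$, all picked ranks are at most $M$, and $|S_i(r,t)-(t-r)|\le L$ whenever $t-r\le3N$. We work on this event.

### A.1. The free system

**Lemma 7.** *Start the free system from $(1,\dots,N)$. For each fixed $C$, w.h.p. $q_{(j)}(t)=j+\Delta(t)+O(L)$ for all $j$ and all $t\le N^C$.*

*Proof.* We first use a random initial state. Give each server an independent two-sided stationary renewal sequence on $\mathbb Z$, with gaps distributed as $a(0)$. Let $q_i(0)$ be its first nonnegative point, and use the following gaps as the successive batches of server $i$. Then $q_i(t)+S_i(0,t)$ is always a point of the sequence. W.h.p. the gaps covering $0$ are also $N+O(L)$.

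For an integer $y$, let $o_i(t,y)$ be the distance from $y+S_i(0,t)$ to the first point at or above it. For fixed $(t,y)$ these variables are i.i.d., with $\mathbb P[o_i=j]=\mathbb P[a(0)>j]/\lambda$. By Hoeffding's inequality, w.h.p.
$$\#\{i:o_i(t,y)\le x\}=\min\{x,N\}+O(L) \tag{10}$$
for all $x\ge0$ and all polynomially bounded $t$ and $y$.

Let $y(t)=q_{(M)}(t)$. We prove the following by induction on $t$, with constants independent of $t$:

- **(A)** $\max_iq_i(t)\le y(t)+N+O(L)$, and $\#\{i:q_i(t)\le y(t)+x\}=x+O(L)$ for $0\le x\le N$.
- **(B)** $\min_iq_i(t)\ge y(t)-O(L)$.

*Proof of (A).* At earlier times all queues are within $5N/4$ of their average. The average changes by $O(L)$ in $3N$ slots, while an unpicked queue falls by $3N-O(L)$. So if $t\ge3N$, every queue was picked in $[t-3N,t)$.

Let $k$ be the last slot in which $i$ was picked, or $k=0$ if there is none. The renewal point preceding $q_i(t)+S_i(0,t)$ is at most $y(k)+S_i(0,k)$. Also $y(k)\le y(t)+(t-k)+L$. Hence that point is at most $y(t)+S_i(0,t)+2L$, which gives the bound on the maximum.

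It also shows that $q_i(t)=y(t)+o_i(t,y(t))$ unless $q_i(t)<y(t)$ or $o_i(t,y(t))\le2L$. There are $O(L)$ such exceptions, so (10) gives (A).

*Proof of (B).* Let $n=\lceil C_1L\rceil$. If $t<n$, all queues are at least $-n-L$, and $y(t)\le q_{(M+n)}(0)=O(L)$.

Otherwise let $t_0=t-n$, and consider a queue $i$ with $q_i(t_0)\le y(t_0)$. Until $i$ is picked, only queues of length at most $y(t_0)+2L$ at time $t_0$ can rank before it. By (A) there are $O(L)$ of them, with a constant independent of $C_1$. By (B) at $t_0$, each of them ranks after $i$ once it has been picked.

In a slot where $i$ has rank above $\ell+1$, a queue before it is picked with probability at least $1/2$. In any other slot, $i$ is picked with probability at least $1/(4\ell)$. So for $C_1$ large, $i$ is picked before time $t$ w.h.p.

Consequently $\min_iq_i(t)\ge y(t_0)-n-L$. On the other hand, $y(t)\le q_{(M+n)}(t_0)\le y(t_0)+O(L)$. This proves (B).

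Together, (A) and (B) give $q_{(j)}(t)=y(t)+j+O(L)$. Averaging over $j$ gives $y(t)=\Delta(t)+O(L)$. The sorted initial state is within $O(L)$ of $(1,\dots,N)$, so Lemma 1 finishes the proof. ∎

### A.2. The original system

We first show that w.h.p.
$$q_{(j)}(t)\ge j-C_2L\quad\text{for all }j. \tag{11}$$
Suppose that $j$ queues are shorter than $j-C_2L$ at time $t$. Then $j\ge M$. Consider the $N-j+1$ preceding slots. At a time $r$ in this window, each of the $j$ queues has length at most $j+(t-r)-(C_2-1)L$. A queue picked earlier in the window has length at least $j+(t-r)-O(L)$.

For $C_2$ large, a picked queue is therefore not one of the $j$ queues. It also ranks after all of them, so it is not picked again. This gives $N-j+1$ distinct queues among $N-j$, a contradiction.

Now let $T=\lceil N^{2\alpha+2}\rceil$, and define
$$R=\max_{0\le t\le T}\big(\Delta(T)-\Delta(t)\big),\qquad \Theta(t)=\max_j\big(q_{(j)}(t)-j\big).$$
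Start a free system from the staircase at each time $t\le T$. By (11) and Lemmas 1 and 7, $q_{(j)}(T)\ge j+R-O(L)$ w.h.p.

For the upper bound, start at time $0$ from the staircase raised by $\max\{\Theta(0),\,CL-\min_{t\le T}\Delta(t)\}$, rounded up. By Lemma 7 this system has no unused service before $T$. Thus
$$\Theta(T)\le\max\{\Theta(0)+\Delta(T),\,R\}+O(L)$$
on a w.h.p. event determined by the inputs in $[0,T)$.

For small $c$, the process $e^{c\epsilon N\Delta(t)}$ is a supermartingale. Hence $\mathbb P[NR>x]\le e^{-c\epsilon x}$ and $R\prec N^{\alpha-1}$. Also $\Delta(T)\le-N^{\alpha+2}/2$ w.h.p.

It follows that $Y_k=(\Theta(kT)-\lceil N^{\alpha+1}\rceil)^+$ satisfies $Y_{k+1}\le(Y_k-1+\Xi_k)^+$. Here the $\Xi_k$ are i.i.d. nonnegative integers, polynomially bounded and zero w.h.p. This Lindley recursion has stationary mean at most $\mathbb E[\Xi_0^2]/(2-2\mathbb E[\Xi_0])$, which is negligible. The comparison holds from any initial state, so it also gives tightness and the existence of a stationary law.

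In stationarity, therefore, $\mathbb E[Y_0]$ is negligible. This proves the last claim of the proposition. It also gives $\Theta(0)+\Delta(T)\le0$ w.h.p., so that $\Theta(T)\le R+O(L)$.

Finally, up to a negligible event, $NR$ has the law of the all-time maximum of a random walk with drift $-N\epsilon$ and variance $N\sigma^2$ per step. Kingman's theorem [15] states that such a maximum, multiplied by $2|\text{drift}|/\text{variance}$, converges to $\Upsilon_0$ if the standardized steps are uniformly square integrable and their drift tends to zero. This applies for $\alpha>3/2$ and gives $R/\ell_2\Rightarrow\Upsilon_0$. The exponential tail bound gives convergence of means. ∎

## Appendix B. Details of the proofs in Section 4

*Proof of Lemma 2.* Put $\chi=\theta\lambda\ell\sim\ell/\ell_2$, and define
$$F(g^\circ)=\ell\log\Big(\frac1\lambda\int_{\mathbb T}e^{-g^\circ/\ell}\Big),\qquad \Gamma=\frac\chi\lambda\int_{\mathbb T}e^{-g/\ell}.$$
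The functional $F$ is convex, and $0\le F\le\sup|g^\circ|$. We have
$$\bar g=F(g^\circ)-\ell\log(\Gamma/\chi).$$
Changing variables from $\bar g$ to $\Gamma$ turns the weight into a constant times $e^{-\theta\lambda F}\,\Gamma^{\chi-1}e^{-\Gamma}\,d\Gamma$. So $\Gamma$ is gamma with shape $\chi$ and is independent of $g^\circ$. The law of $g^\circ$ is its Gaussian law $\mathbb P_0$ reweighted by $e^{-\theta\lambda F}$.

**Part (a).** Reweighting a Gaussian measure by a log-concave function does not increase the centered absolute moments, of order at least one, of a linear functional [1, Theorem 5.1]. Apply this to Fourier truncations and pass to the limit. The increments of $g^\circ$ are centered by rotation invariance, so their moments are at most the Brownian ones.

Chaining gives the stated modulus of continuity and $\sup|g^\circ|\prec\sqrt N$. Gamma tail bounds give $\log(\Gamma/\chi)\prec1+1/\chi$. This proves (a).

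**Case (i).** Relative entropy is nonnegative, and the Brownian small-ball estimate gives $\mathbb P_0[\sup|g^\circ|\le r]\ge e^{-C\lambda/r^2}$. Hence
$$\theta\lambda\,\mathbb E[F]\le-\log\mathbb E_0[e^{-\theta\lambda F}]\le\theta\lambda r+C\lambda/r^2 .$$
Taking $r=\ell_1$ gives $\mathbb E[F]\le C\ell_1$. Since $-\mathbb E[\log(\Gamma/\chi)]\le1/\chi$, we obtain $\mathbb E[g(0)]=\mathbb E[\bar g]\le C(\ell_1+\ell_2)$.

Also $\mathbb E[e^{-g(0)/\ell}]=\mathbb E[\Gamma]/\chi=1$. So $u=g(0)/\ell$ satisfies $\mathbb E[u+e^{-u}-1]\to0$, and hence $u\Rightarrow0$.

**Case (ii).** Rescale height by $(2\theta)^{-1/3}\sim\ell_1$ and space by its square. The law becomes $\Pi(\lambda',1/2,\mu_N)$ with $\lambda'\to\infty$ and $\mu_N\to\mu$. Let $(E_j,\psi_j)$ be the eigenpairs of $\mathcal H_N=\frac12(-\partial_r^2+V_{\mu_N})$. By the Feynman–Kac formula, the value at $0$ has density
$$\frac{\sum_je^{-\lambda'E_j}\psi_j^2}{\sum_je^{-\lambda'E_j}}.$$
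Since $V_{\mu_N}(r)\ge|r|$, dominated convergence in the same formula shows that $e^{-\mathcal H_N}$ converges in Hilbert–Schmidt norm to the corresponding operator for $V_\mu$. This includes $\mu=0$, because a bridge has minimum exactly zero with probability zero.

The limiting kernel is positive on its domain, so its top eigenvalue is simple. Thus $\psi_1\to\varphi_\mu$ in $L^2$, the gap $E_2-E_1$ stays bounded below, and $\sum_je^{-2(E_j-E_1)}$ stays bounded. The density therefore converges to $\varphi_\mu^2$ in $L^1$.

**Case (iii).** Both $g^\circ$ and $F$ are $\tilde O(\sqrt N)=o(\ell_2)$. The formula for $\bar g$ gives the limits, since $\chi\to\mu$.

**Case (iv).** The loop $g(\lambda\,\cdot)/\sqrt\lambda$ has law $\Pi(1,\theta\lambda^{3/2},\ell/\sqrt\lambda)$. By the domination used in case (ii), this converges in total variation to $\Pi(1,2/\sigma^2,\mu)$.

Finally, $g(0)$ and $\bar g$ have log-concave laws by Prékopa's theorem (see [1]). A tight family of log-concave laws on $\mathbb R$ has uniform exponential tails. ∎

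## Appendix C. Details of the proofs in Section 5

### C.1. Proof of Lemma 3

**(a)** By (4), $Q/\lambda-N/2\prec K$. For all but $\tilde O(K)$ ranks $j$, the corresponding term $B$ in $H$ is within $\tilde O(K/N)$ of $\frac12-\{(x-t-j)/\lambda\}$. These sawtooth values sum to $O(1+N\epsilon)$. Hence $H\prec K$.

We have $\partial_xH=N/\lambda-\sum_ip$ and $\partial_x^2H=-\sum_i\partial_xp$. In each sum only $\tilde O(K)$ terms are not negligible. They are $O(N^{-1/2})$ and $O(N^{-1})$, respectively.

**(b)** Fix $T$ and $x$, and let
$$\phi_t(q)=q/\lambda-B(v_t-\kappa q,\,x-t-q).$$
Then $\sum_i\phi_t(q_i(t))-N/2=P_{\nu(T-t)}H(t,\cdot)(x)$. We sum the increments of this quantity from $t_0$ to $T$. Note that $\phi_t'=p+\frac\kappa2\partial_xp$, evaluated at the arguments of $B$.

Modulo $\lambda$, the queue of rank $j$ has length $j+\tilde O(K)$, both before and after the arrival of the slot. Call $(t,j)$ *active* if $v_t\le N^2\log^2N$ and $x-t-j$ is within $K(\log N)^C\sqrt{v_t/N}$ of $0$ on $\mathbb T$, where $C$ is large. Call the slot $t$ active if $(t,0)$ is active.

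At the arguments that occur, $\partial_x^rp$ with $r\ge1$ is $O(v_t^{-(r+1)/2})$ for active pairs and negligible for the others. At most $\tilde O(K\sqrt{v_t/N})$ ranks are active in a slot, and at most that many of any $N$ consecutive slots are active. Therefore
$$\sum_{(t,j)\text{ active}}v_t^{-r}+N\sum_{t\text{ active}}v_t^{-r}\prec\begin{cases}K/\sqrt N,&r=3/2,\\ K/N,&r=2.\end{cases}$$

*Drift from arrivals.* Condition on $\mathcal F_t$ and $J(t)$. Let $q=m(t)$, and let $A_l$ be the sum of the first $l$ summands of $a(t)$. Consider
$$\mathbb E\big[B\big(v_t-\kappa(q+A_l),\ x-t-q-A_l-(N-l)(1-\epsilon)\big)\big],\qquad 0\le l\le N.$$
By periodicity, $l=0$ gives the value before the arrival. The case $l=N$ gives the mean value after it.

From $l$ to $l+1$, the first argument changes by a bounded variable with mean $-\sigma_a^2$. The second changes by a bounded centered variable with variance $\sigma_a^2$. The leading Taylor terms cancel because $\partial_vB=\frac12\partial_x^2B$. Including the term $q/\lambda$, the drift is $1+O(Nv_t^{-3/2})$. The error is negligible in inactive slots.

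*Drift from services.* In $\phi_{t+1}(q-s)-\phi_t(q)$, the arguments of $B$ change by $\kappa s-\nu$ and $s-1$. The first has mean $-\sigma_s^2$, and the second is centered with variance $\sigma_s^2$. The same cancellation gives a drift $-1/\lambda+O(v_t^{-3/2})$ per queue. The error is negligible for inactive pairs.

The total drift is thus $n(1-N/\lambda)+\tilde O(K/\sqrt N)=-bn+\tilde O(D)$.

*Martingale terms.* For the queue of rank $j$, we have $\phi'-p(v_t,x-t-j)\prec K/v_t$, and the difference is negligible for inactive pairs. The same holds with $j=0$ at lengths $m(t)+\lambda+\tilde O(\sqrt N)$.

So the centered increments differ from the terms of $w$ by martingale differences. These are $\tilde O(K/v_t)$ for active services and $\tilde O(\sqrt NK/v_t)$ for active arrivals. The squares of these bounds sum to $\tilde O(K^3/N)$. Azuma's inequality gives an error $\tilde O(D)$.

The sum $w$ is a linear combination of independent bounded centered variables. Its squared weights sum to $O(\sqrt{N+n}+n/N)$. Hoeffding's inequality and $n\prec NK^2$ give the bounds on $w$.

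*Unused service.* For $-S_{\max}\le q\le0$ we have $\phi_{t+1}'(q)=p(v_t,x-t)(1+\tilde O(N^{-1/2}))$, up to a negligible term. So unused service contributes $Z(1+\tilde O(N^{-1/2}))$. All other terms in the resulting identity are $\tilde O(K)$. Hence $Z\prec K$, and this last error is $\tilde O(K/\sqrt N)=\tilde O(D)$. ∎

### C.2. Proof of Lemma 4

Let $t=T-\tau$, $\hat q_i=q_i(t)-S_i(t,T)$ and $\mathcal A_z=\{i:\hat q_i\le z\}$. A queue that is not picked in $[t,T)$ has $q_i(T)=\hat q_i^+$. Since $\rho<1$, w.h.p. a picked queue has length at least $cN$ from then until $T$.

**The size of $\mathcal A_z$.** Let $G(v,\cdot)$ be the centered normal distribution function with variance $v$. For $v\asymp N$ and $|y|\le(1-c)\lambda$, we have $B(v,y)=G(v,y)-\frac12-y/\lambda$ up to a negligible term. So for $|z|\prec K$,
$$H(t,T+z)=\tau+z-\sum_iG\big(\nu\tau-\kappa q_i(t),\,\tau+z-q_i(t)\big)+O(D).$$

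Compare the $i$th summand with $\mathbb P[\hat q_i\le z\mid\mathcal F_t]$. Both are negligibly close to $0$, or both to $1$, unless $|q_i(t)-\tau-z|\prec\sqrt N$. There are $\tilde O(K)$ such queues. For them, $\nu\tau-\kappa q_i(t)=\sigma_s^2\tau+\tilde O(K)$, and the Berry–Esseen theorem bounds the difference by $\tilde O(K/N)$.

The $\hat q_i$ are independent given $\mathcal F_t$. Hoeffding's inequality gives
$$\zeta:=|\mathcal A_z|-\tau=z-H(t,T+z)+\tilde O(D).$$
By Lemma 3(a), it follows that $|\mathcal A_{z+e}|-|\mathcal A_{z-e}|\prec D$ whenever $0\le e\prec\sqrt K$.

**A death process.** Fix $z\ge0$. Let $n(r)$ count the members of $\mathcal A_z$ not picked in $[t,r)$, and call them *survivors*. Then $n(T)=n_z(T)$ w.h.p. Let $\mathcal G_r$ be generated by $\mathcal F_r$ and all $a(k),s_i(k)$ with $t\le k<T$. The rank $J(r)$ is independent of $\mathcal G_r$, and $\zeta$ is $\mathcal G_t$-measurable.

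Choose $K_1\prec K$ so large that $K_1+\zeta\ge2M$ and all picked queues have length below $K_1/2$, w.h.p. Every queue picked in $[t,T-K_1)$ is then a survivor. Hence $n(T-K_1)=K_1+\zeta$.

For $T-K_1\le r\le T$, an unpicked queue has length $(\hat q_i+T-r+\tilde O(\sqrt K))^+$. So there is $e\prec\sqrt K$ with two properties:

- A non-survivor that ranks before a survivor lies in $\mathcal A_{z+e}\setminus\mathcal A_z$.
- Survivors in $\mathcal A_{z-e}$ rank before all non-survivors.

Thus there is $D'\prec D$ such that the $k$th survivor has rank in $[k,k+D']$, and the first $n(r)-D'$ ranks are held by survivors. These statements hold surely on a w.h.p. event in $\mathcal G_t$.

While $n(r)\ge2M$, each pick therefore removes a survivor w.h.p. So $n(r)=T-r+\zeta$ until $r_0=T+\zeta-2M$. If $r_0\ge T$, then $n(T)=\zeta$, which is negligibly close to $\Phi(\zeta)$.

Otherwise, use $\mathbb P[J=j]=\ell^{-1}\int_{j-1}^j(1-y/N)^{d-1}dy$ and sum over the ranks of the survivors. For $n(r)\le2M$ this gives
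$$\mathbb P[n(r+1)=n(r)-1\mid\mathcal G_r]=\big(1-e^{-n(r)/\ell}\big)\big(1+\tilde O(\eta)\big). \tag{$*$}$$

The function $\bar n(r)=\Phi(T-r+\zeta)$ solves $\bar n'=-(1-e^{-\bar n/\ell})$, and $\bar n(r_0)$ is negligibly close to $2M$. The drift is decreasing in $n$. Considering the last sign change of $n-\bar n$, we see that $|n-\bar n|$ is at most $O(1)$ plus twice the largest partial sum of the drift errors and martingale increments.

Over $8M$ slots these partial sums are $\tilde O(\eta M+\sqrt M)=\tilde O(D)$, by Azuma's inequality. With a large enough logarithmic exponent, the conditional probability of failure given $\mathcal G_{r_0}$ is at most $e^{-\log^4N}$. After $8M$ slots, $\bar n$ is negligible and $n\prec D$, and both are nonincreasing. Thus $n(T)=\Phi(\zeta)+\tilde O(D)$, which is the first claim.

**Unused service.** We have
$$\sum_{i\ne i^*(T):\,q_i(T)=0}s_i(T)\le U(T)\le\sum_{i:\,q_i(T)\le S_{\max}}s_i(T). \tag{$**$}$$
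Apply Hoeffding's inequality and the first claim with $z=0$ and $z=S_{\max}$. For both values, $\zeta=-X(T)+\tilde O(D)$. ∎

### C.3. Proof of Lemma 5

**(a)** First, $H(t_0,k)=X(k)+\tilde O(D)$ whenever $|k-\tau-t_0|\prec\sqrt N$. To see this, apply (5) at $x=k$ between the times $t_0$ and $k-\tau$. The slots in between are at distance at least $cN$ from $k$ on $\mathbb T$, so $Z$ is negligible. The smoothing changes $H$ by $\tilde O(K/\sqrt N)$, by Lemma 3(a).

Next apply (5) at $x=T$, from $t_0=T-\tau-\lfloor\lambda\rfloor$ to $T-\tau$. Both the smoothing kernel and the weights in $Z$ are concentrated on $|k-T+\lambda|\prec\sqrt N$. There they agree with the normal density of variance $\nu\lambda$, up to a factor $1+\tilde O(N^{-1/2})$. Since $H\prec K$ and $U\prec K$, the previous paragraph gives
$$X(T)=\sum_k\pi(T-k)\big(X(k)+U(k)\big)+\tilde O(D), \tag{12}$$
where $\pi$ is a probability vector supported on $[N/2,2N]$.

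By Lemma 4, $X+U=\Phi(X)+\tilde O(D)$. Let $y_j$ be the minimum of $e^{X(T)/\ell}$ over $2Nj\le T\le2N^2$. For some $\eta'$ with $\eta\le\eta'\prec\eta$, (12) gives w.h.p.
$$y_{j+1}\ge(1+y_j)e^{-\eta'},\qquad 0\le j<N.$$
Hence $y_N\ge\sum_{j=1}^Ne^{-j\eta'}\ge1/(2\eta')$. By stationarity, $\ell e^{-X/\ell}\prec D$ at every time. Lemma 4 then gives $U\prec D$.

In particular $X\ge0$ w.h.p. Given $(T,x)$, choose $t_0\in[T-\lambda-1,T]$ with $t_0+\tau$ within $1$ of $x$ on $\mathbb T$. By the first paragraph, $H(t_0,\cdot)\ge-\tilde O(D)$ within $\tilde O(\sqrt N)$ of $x$. Since $Z\ge0$, (5) gives $H(T,x)\ge-\tilde O(D)$.

**(b)** Return to the death process of Appendix C.2, with $z\in\{0,S_{\max}\}$. By part (a), $\ell e^{\zeta/\ell}\prec D$. Put $Y(r)=e^{n(r)/\ell}-1$. For $n(r)\le2M$, formula $(*)$ gives the linear recursion
$$\mathbb E[Y(r+1)\mid\mathcal G_r]=Y(r)\exp\big(-(1+\tilde O(\eta))/\ell\big).$$

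If $\zeta<-6M$, then $n(T-8M)\le2M$ w.h.p. Since $n\le\ell Y$, the recursion shows that $\mathbb E[n(T)\mid\mathcal G_{T-8M}]$ is negligible. So is $\ell e^{\zeta/\ell}$.

If $\zeta\ge-6M$, then $T-8M\le r_0<T$. On the w.h.p. event $n(r_0)=2M$, the recursion gives
$$\mathbb E[Y(T)\mid\mathcal G_{r_0}]=e^{\zeta/\ell}\big(1+\tilde O(\eta)\big).$$
Moreover $n(T)\prec D$, so $\ell Y(T)=n(T)(1+\tilde O(\eta))$, except with conditional probability $e^{-\log^4N}$. This exception contributes negligibly, because $Y\le e^{3\log^2N}$.

In both cases we may condition further on $\mathcal F_{T-8M}$, since $n(T)\le N$ and $X(T)$ is measurable with respect to that $\sigma$-field. Up to a negligible term,
$$\mathbb E[n_z(T)\mid\mathcal F_{T-8M}]=\ell e^{-X(T)/\ell}\big(1+\tilde O(\eta)\big).$$
A given queue is picked with probability at most $1/\ell$. By $(**)$, the same formula therefore holds for $\hat U(T)$.

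It remains to replace $X(k)=H(k-\tau,k)$ by $H(t,x)$. Let $n=\lceil N\eta^{-2/3}\rceil$ and $\psi=H(t-n,\cdot)^+$. Note that $n\prec K/\epsilon$. By (5) and part (a), each of the two values is a Gaussian average of $\psi$, up to $\tilde O(Dn/N)=\tilde O(\ell\eta^{1/3})$.

The two Gaussian densities have variances $\nu n+O(N)$, and their centers are $\tilde O(\sqrt N)$ apart. Outside negligible tails their ratio is $1+\tilde O(\eta^{1/3})$. Since $\psi\ge0$,
$$|X(k)-H(t,x)|\prec\eta^{1/3}\big(|H(t,x)|+\ell\big).$$
If $H(t,x)\le M$, this gives the stated relative error. Otherwise both exponentials are negligible. ∎

### C.4. Proof of Lemma 6

Partition $[0,\infty)\times\mathbb T$ into equal cells $I$ of duration $\lambda$ and width of order $\sqrt N$. Their area $|I|$ is of order $N^{3/2}$. Place $a(t)-\lambda$ at the point $(t,t)$ and $1-s_{(j)}(t)$ at $(t,t+j)$. Let $\Xi_I$ be the total in cell $I$.

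The $\Xi_I$ are independent. Each is a sum of independent bounded centered variables, and has variance $\nu|I|(1+O(N^{-1/2}+\epsilon))$.

For independent centered summands $\xi_i$, the Wasserstein distance from their sum to the normal law of the same variance is at most $C\sum_i\mathbb E|\xi_i|^3/\sum_i\mathbb E\xi_i^2$ [2, Chapter 4]. So we can couple each $\Xi_I$, independently, with a normal variable $\Xi_I'$ of the same variance such that $\mathbb E|\Xi_I-\Xi_I'|=O(1)$. Both variables are $\tilde O(N^{3/4})$, so $\mathbb E[(\Xi_I-\Xi_I')^2]\prec N^{3/4}$.

Define $\sqrt\nu\,\xi(I)$ by rescaling $\Xi_I'$ to variance $\nu|I|$. Complete $\xi$ to a white noise using independent randomness inside each cell.

In both $w$ and $W$, discard the last two time periods of length $\lambda$. This costs $\tilde O(N^{1/4})$. On each remaining cell, replace both kernels by a single value $p_I$ taken by the kernel of $W$ there. The error has variance $O(N\sum_{v\ge cN}v^{-3/2})=O(\sqrt N)$. It is a weighted sum of bounded or Gaussian variables, so it too is $\tilde O(N^{1/4})$.

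We have $p_I=O(N^{-1/2})$ and $\sum_Ip_I^2|I|\prec K^2$. Bernstein's inequality gives
$$\sum_Ip_I(\Xi_I-\Xi_I')\prec N^{-3/8}K+N^{1/4}.$$
The rescaling costs $\tilde O((N^{-1/2}+\epsilon)K)$. Each of these errors is $\tilde O(D)$. ∎
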